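\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\title{Consistency of the Signed Power Mean Laplacian\\ without Matrix Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed power mean Laplacian $L_p$ merges the two kinds of edges of a signed graph into one matrix. Mercado, Tudisco and Hein showed that, in a stochastic block model, its lowest eigenvectors concentrate around vectors that reveal the clusters. Their proof rests on a perturbation theorem for matrix power means. We give a short proof that needs neither this theorem nor operator monotonicity: we work with the $p$-th power of $L_p$, and take a root only of a scalar. The rate in the expected degree $\delta$ improves from $(\ln n/\delta)^{1/(2|p|)}$ to $(\ln n/\delta)^{1/2}$. The published inequality follows for all positive integers $p$. For negative integers it follows on a range of diagonal shifts that contains the range supported by the original argument. For large shifts we show that the published constant is false, and we give one that is valid for every shift.
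\end{abstract}

\section{Introduction}
Many networks record hostility as well as affinity, and a clustering method for them should use both. Mercado, Tudisco and Hein~\cite{MTH} proposed to cluster such signed graphs with the lowest eigenvectors of a matrix power mean $L_p$ of two Laplacians. Their analysis has three stages. They find the spectrum of the counterpart $\cL_p$ of $L_p$ for the expected graph (their Theorem~1), bound $\norm{L_p-\cL_p}$ (their Theorem~5), and deduce the main consistency result, that the eigenvectors concentrate (their Theorem~6). Most of the work lies in the second stage, where a dozen auxiliary statements carry a perturbation through powers, inverses and a matrix root.

\textbf{Contributions.} We show that the second stage can be skipped. The matrix $L_p^p/p$ has the same eigenvectors as $L_p$, in the same order. It is a linear combination of integer powers, so a telescoping sum controls its perturbation. This bounds the sine $s$ of the largest angle between the two eigenspaces, and the bound is linear in the noise. The exponent $1/|p|$ of~\cite{MTH} is then recovered from the inequality $s\le s^{1/|p|}$. Apart from elementary linear algebra, the only result we quote for this is the matrix Bernstein inequality.

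For completeness we also give a short proof of the bound on $\norm{L_p-\cL_p}$. For negative $p$, the constants in both published bounds need a correction, which is explained in Section~\ref{sec:shift}. Proofs are in the appendices.

\textbf{Notation.} A signed graph consists of two graphs $G^+,G^-$ on the same $n$ nodes. Their adjacency matrices are $W^\pm$, their degree matrices are $D^\pm=\mathrm{diag}(W^\pm\one)$, and $N^\pm=(D^\pm)^{-1/2}W^\pm(D^\pm)^{-1/2}$. We write $\norm{\cdot}$ for the spectral norm, $\preceq$ for the semidefinite order, and $\lambda_1\le\dots\le\lambda_n$ for eigenvalues. Since $N^\pm$ is symmetric and similar to a stochastic matrix, $\norm{N^\pm}=1$. Throughout, $\eps>0$ is the diagonal shift and
\[
q=|p|,\qquad c=1+\eps,\qquad \beta=2+\eps .
\]

\section{Related work}
Power mean Laplacians were introduced for multilayer graphs in~\cite{MGTH} and for signed graphs in~\cite{MTH}. Other signed Laplacians are analyzed, in a different block model, in~\cite{CSST}. We know of no proof of the consistency theorem for $L_p$ other than that of~\cite{MTH}.

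Our ingredients are known. That $L_p$ and $L_p^p$ share their eigenvectors underlies the numerical scheme of~\cite{MGTH,MTH}; our contribution is to use it in the analysis. Yu, Wang and Samworth~\cite{YWS} make a similar move when they study singular vectors of $A$ through $A^TA$. The computation in expectation and the telescoping estimate also appear in~\cite{MTH}. The concentration of a single normalized Laplacian, in the form we need, is due to Chung and Radcliffe~\cite{CR}. The angle estimate is a case of the Davis--Kahan theorem~\cite{DK}, with a population gap as in~\cite{YWS}, and bases are aligned as in~\cite{RCY,MTH}. Each of these takes a few lines, so we prove them all.

\subsection{The Signed Power Mean Laplacian}
For positive numbers and for positive definite matrices, respectively, let
\[
m_p(a,b)=\Big(\frac{a^p+b^p}{2}\Big)^{1/p},\qquad
M_p(A,B)=\Big(\frac{A^p+B^p}{2}\Big)^{1/p},
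\]
with $p=0$ understood as a limit. If $a\ne b$, then $m_p(a,b)$ is strictly increasing in $p$. The shifted normalized Laplacian of $G^+$ is $A_+=cI-N^+$, and the shifted normalized signless Laplacian of $G^-$ is $A_-=cI+N^-$. The signed power mean Laplacian is
\[
L_p=M_p(A_+,A_-).
\]
The spectra of $A_+$ and $A_-$ lie in $[\eps,\beta]$, and hence so does that of $L_p$.

\section{Stochastic Block Model Analysis}
We use the model of~\cite{MTH}. The nodes form $k\ge2$ clusters $\cC_1,\dots,\cC_k$, each of size $n/k\ge2$. For each sign, the entries $W^\pm_{ij}$ with $i\le j$ are independent Bernoulli variables. Their mean is $\pin^\pm$ within a cluster and $\pout^\pm$ across clusters. Calligraphic letters $\cN^\pm,\cA_\pm,\cL_p$ denote the matrices built from $\cW^\pm=\mathbb E W^\pm$. We assume that the expected degrees $\delta^\pm$ are positive, and set
\[
\delta^\pm=\frac nk\big(\pin^\pm+(k-1)\pout^\pm\big),\qquad
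r^\pm=\frac{\pin^\pm-\pout^\pm}{\pin^\pm+(k-1)\pout^\pm},\qquad
\gamma=c-m_p(c-r^+,\,c+r^-).
\]
Since $|r^\pm|\le1$, we have $\gamma\le1$.

Split $\mathbb R^n$ orthogonally as $E_1\oplus E_2\oplus E_3$, where $E_1$ is spanned by $\one$ and $E_1\oplus E_2$ consists of the vectors that are constant on each cluster. Thus $E_2$ is spanned by $\boldsymbol\chi_i=k\one_{\cC_i}-\one$ for $i=2,\dots,k$. The \emph{informative space} is $E_2$ if $p\ge1$, and $E_1\oplus E_2$ if $p<1$. Its dimension, $k-1$ or $k$, is denoted by $\tilde k$.

\begin{theorem}[{\cite[Theorem 1]{MTH}}]\label{thm:exp}
Let $p\in\mathbb R$. The informative space is invariant under $\cL_p$. Its $\tilde k$ eigenvalues lie strictly below all the others if and only if $\gamma>0$.
\end{theorem}

\subsection{Consistency for Sampled Graphs}\label{sec:cons}
From now on $p$ is a nonzero integer, $\xi\in(0,1)$, and
\begin{equation}\label{eq:deg}
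\delta^+,\ \delta^->3\ln(8n/\xi).
\end{equation}
The noise level and the constant of~\cite{MTH} are
\[
a_\pm=\sqrt{\frac{3\ln(8n/\xi)}{\delta^\pm}},\qquad \mu=m_q(a_+,a_-),\qquad
C_p=\begin{cases}(2p)^{1/p}\beta^{1-1/p},&p\ge1,\\ (2q)^{1/q}\eps^{-3-1/q},&p\le-1.\end{cases}
\]
Let the columns of $V,\cV\in\mathbb R^{n\times\tilde k}$ be orthonormal eigenvectors for the $\tilde k$ smallest eigenvalues of $L_p$ and $\cL_p$. Theorems~5 and~6 of~\cite{MTH} assert that, with probability at least $1-\xi$,
\begin{align}
\norm{L_p-\cL_p}&\le C_p\,\mu^{1/q},\label{eq:five}\\
\min_O\norm{V-\cV O}&\le\sqrt{8\tilde k}\;C_p\,\mu^{1/q}/\gamma\qquad\text{if }\gamma>0,\label{eq:six}
\end{align}
where $O$ ranges over orthogonal matrices. We record the norm bound first, although nothing else depends on it.

\begin{theorem}\label{thm:norm}
With probability at least $1-\xi$, inequality~\eqref{eq:five} holds if $p\ge1$, and it holds with $C_p$ replaced by $\eps^2\beta^2C_p$ if $p\le-1$.
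\end{theorem}

The next theorem is the main result. It involves the spectral gap $g=\lambda_{\tilde k+1}(\cL_p)-\lambda_{\tilde k}(\cL_p)$. We will see that, for $\gamma>0$,
\begin{equation}\label{eq:gap}
\lambda_{\tilde k+1}(\cL_p)=c,\qquad g=\gamma\ \text{ if }p\ge1,\qquad \gamma/c\le g\le\gamma\ \text{ if }p\le-1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma>0$. Put $B_p=p(\beta/c)^{p-1}$ if $p\ge1$, and $B_p=(c/\eps)^{q+1}$ if $p\le-1$. With probability at least $1-\xi$,
\[
\min_O\norm{V-\cV O}\le\sqrt2\,\min\{1,\ 4B_p\,\mu/g\}.
\]
\end{theorem}

This bound is linear in $\mu$ and has no factor $\sqrt{\tilde k}$. Weakening it gives the form~\eqref{eq:six}.

\begin{corollary}\label{cor:main}
Put $\kappa_p=1$ if $p\ge1$, and $\kappa_p=\frac12\eps^2c\,(2c^2/q)^{1/q}$ if $p\le-1$. The bound in Theorem~\ref{thm:main} is at most
\[
\sqrt8\,\kappa_p\,C_p\,\mu^{1/q}/\gamma .
\]
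In particular, \eqref{eq:six} holds whenever $\kappa_p\le\sqrt{\tilde k}$, which includes all $p\ge1$ and all $\eps>0$. For $p\le-1$ the bound is also at most $\sqrt8\,\eps^2c^2C_p\,\mu^{1/q}/g$.
\end{corollary}

\subsection{On the Diagonal Shift for Negative Powers}\label{sec:shift}
In~\cite{MTH} both inequalities are stated for every $\eps>0$. For negative powers this is too much to ask.

\begin{proposition}\label{prop:false}
For each integer $p\le-1$ there are a model with $\gamma=1$ and a value of $\xi$ satisfying~\eqref{eq:deg} such that, for all sufficiently large $\eps$, both \eqref{eq:five} and \eqref{eq:six} fail with probability greater than $\xi$.
\end{proposition}

Two steps of the original argument are affected. First, the proof of \cite[Proposition~6]{MTH} uses $\eps$ as a lower bound for the spectrum of $M_q(A_+^{-1},A_-^{-1})$. The bound available there is $1/\beta$, which justifies the step when $\eps\le\sqrt2-1$. Second, the spectral gap is taken to be $\gamma$, whereas the eigenvalue of the constant vector can make $g$ smaller. With both steps repaired, that argument gives Theorem~\ref{thm:norm} and the eigenvector bound $\sqrt{8k}\,\eps^2\beta^2C_p\,\mu^{1/q}/g$. The last claim of Corollary~\ref{cor:main} improves on this for every $\eps$.

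We also recover the inequalities exactly as published on the whole range $\eps\le\sqrt2-1$. For~\eqref{eq:five} this holds because $\eps\beta\le1$ there. For~\eqref{eq:six} the range is larger, since $\kappa_p<\sqrt2\le\sqrt k$ in each of the following cases:
\begin{itemize}
\item $p\le-1$ and $\eps\le0.59$, where $\kappa_p\le\eps^2c^3<1.4$;
\item $p\le-3$ and $\eps\le1$, where $\kappa_p\le(8/3)^{1/3}<1.4$;
\item $p\le-9$ and $\eps\le1.1$, where $\kappa_p\le\eps^2c/2<1.3$.
\end{itemize}
These cases cover the default shift $\log_{10}(1+q)+10^{-6}$ for all the negative powers $p=-1,-2,-5,-10$ in the experiments of~\cite{MTH}. We do not determine the exact shift at which the published constants cease to be valid.

\appendix
\section*{Appendices}
Appendices~\ref{app:exp}--\ref{app:cor} form the complete proof of the consistency theorem. Appendix~\ref{app:norm} proves the norm bound and Appendix~\ref{app:false} gives the counterexample. Neither is used in the main proof.

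\section{Proof of Theorem~\ref{thm:exp} and of (\ref{eq:gap})}\label{app:exp}
We have $\cN^\pm=\cW^\pm/\delta^\pm$ and
\[
\cW^\pm=(\pin^\pm-\pout^\pm)\sum_i\one_{\cC_i}\one_{\cC_i}^T+\pout^\pm\one\one^T .
\]
So $\cN^\pm$ acts on $E_1,E_2,E_3$ as the scalars $1,r^\pm,0$, and $\cL_p$ acts on them as
\[
m_p(\eps,\beta),\qquad c-\gamma,\qquad c .
\]
Since $m_1(\eps,\beta)=c$, the first scalar is less than $c$ exactly when $p<1$. This proves the theorem, and also~\eqref{eq:gap} for $p\ge1$. For $p\le-1$ we have $g=\min\{\gamma,\,c-m_p(\eps,\beta)\}$ and $m_p(\eps,\beta)\le m_{-1}(\eps,\beta)=c-1/c$. As $\gamma\le1\le c$, this gives~\eqref{eq:gap}.\qed

\section{Concentration of the $p$-th Power}\label{app:conc}
We use the matrix Bernstein inequality in two-sided form~\cite[Theorem~1.4]{Tropp}. Let $X_l$ be finitely many independent, centered, symmetric $d\times d$ random matrices with $\norm{X_l}\le1$ and $\norm{\sum_l\mathbb EX_l^2}\le\sigma^2$. Then, for $u>0$,
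\[
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2\sigma^2+2u/3}\Big).
\]

\begin{lemma}\label{lem:power}
Put $K=\beta^{p-1}$ if $p\ge1$, and $K=\eps^{p-1}$ if $p\le-1$. With probability at least $1-\xi$, all degrees are positive and $\norm{L_p^p-\cL_p^p}\le2qK\mu$.
\end{lemma}

\begin{proof}
Fix a sign and drop it from the notation. We first prove the Chung--Radcliffe bound $\norm{N-\cN}\le2a$. Let $F_{ij}$ be the direct sum of the adjacency and degree matrices of the graph whose only edge is $ij$. Then
\[
(W-\cW)\oplus(D-\delta I)=\sum_{i\le j}(W_{ij}-\cW_{ij})F_{ij}.
\]
In each of its two blocks, $F_{ij}^2$ is the projection onto the coordinates $\{i,j\}$. Hence $\norm{F_{ij}}=1$ and $\sum_{i\le j}\cW_{ij}F_{ij}^2=\delta I$. Apply Bernstein's inequality with $d=2n$, $\sigma^2=\delta$ and $u=a\delta$, noting that $a<1$ by~\eqref{eq:deg}. Outside an event of probability at most $4ne^{-a^2\delta/3}=\xi/2$,
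\[
\norm{W/\delta-\cN}\le a\qquad\text{and}\qquad|D_{ii}/\delta-1|\le a\ \text{ for all }i.
\]
The second bound gives $|N_{ij}-W_{ij}/\delta|=N_{ij}\,|1-\sqrt{D_{ii}D_{jj}}/\delta|\le aN_{ij}$. This entrywise domination implies $\norm{N-W/\delta}\le a\norm N=a$. Therefore $\norm{A-\cA}=\norm{N-\cN}\le2a$.

The telescoping identities
\[
A^q-\cA^q=\sum_{j=1}^qA^{j-1}(A-\cA)\cA^{q-j},\qquad
A^{-q}-\cA^{-q}=\sum_{j=1}^qA^{-j}(\cA-A)\cA^{j-q-1}
\]
now give $\norm{A^p-\cA^p}\le2qKa$. Take a union bound over the two signs, average, and use $(a_++a_-)/2\le\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The function $f(x)=x^p/p$ is increasing on $(0,\infty)$ for either sign of $p$. So $V$ and $\cV$ also consist of the lowest $\tilde k$ eigenvectors of $S=f(L_p)$ and $\cS=f(\cL_p)$. On the event of Lemma~\ref{lem:power},
\[
\norm{S-\cS}\le t:=2K\mu .
\]
By~\eqref{eq:gap}, the corresponding gap of $\cS$ is $\Gamma=f(c)-f(c-g)$. If $p\ge1$, then $\Gamma\ge c^{p-1}g/p$. If $p\le-1$, then $\Gamma\ge c^{p-1}g$, because $f'$ is decreasing. In both cases $K/\Gamma\le B_p/g$.

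Let $\cU$ hold the remaining orthonormal eigenvectors of $\cS$, and write $SV=V\Lambda$ and $\cS\cU=\cU\Lambda'$ with $\Lambda,\Lambda'$ diagonal. Put $s=\norm{\cU^TV}\le1$, and choose unit singular vectors $x,y$ with $\cU^TVx=sy$ and $V^T\cU y=sx$. The min--max principle gives $\lambda_{\tilde k}(S)\le\lambda_{\tilde k}(\cS)+t$, so
\[
t\ \ge\ y^T\cU^T(\cS-S)Vx\ =\ s\,(y^T\Lambda'y-x^T\Lambda x)\ \ge\ s\,(\Gamma-t).
\]
Hence $s\le2t/\Gamma\le4B_p\,\mu/g$.

Finally, take a polar decomposition $\cV^TV=OH$, where $O$ is orthogonal and $0\preceq H\preceq I$. Then
\[
(V-\cV O)^T(V-\cV O)=2(I-H)\preceq2(I-H^2)=2V^T\cU\,\cU^TV,
\]
and so $\norm{V-\cV O}\le\sqrt2\,s$.\qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}
Since $\min\{1,z\}\le z^{1/q}$ for $z\ge0$, the bound in Theorem~\ref{thm:main} is at most $\sqrt2\,(4B_p/g)^{1/q}\mu^{1/q}$. We use~\eqref{eq:gap} and $g\le\gamma\le1$. For $p\ge1$,
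\[
(4B_p/g)^{1/p}\le(4p\beta^{p-1})^{1/p}/\gamma\le2C_p/\gamma .
\]
For $p\le-1$,
\[
(4B_p/g)^{1/q}\le(4cB_p)^{1/q}/\gamma=2\kappa_pC_p/\gamma,
\]
and also $(4B_p/g)^{1/q}\le(4B_p)^{1/q}/g\le2\eps^2c^2C_p/g$.\qed

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
This is the only place where we estimate a matrix root. The inequality we need is classical~\cite{BKS,Ando}. We prove it with Pedersen's spectral radius argument for the L\"owner--Heinz inequality~\cite{Ped}.

\begin{lemma}\label{lem:root}
If $X,Y$ are positive definite and $q\ge1$ is an integer, then $\norm{X-Y}^q\le\norm{X^q-Y^q}$.
\end{lemma}

\begin{proof}
Let $\tau=\norm{X^q-Y^q}^{1/q}$ and $Z=Y+\tau I$, so that $X^q\preceq Y^q+\tau^qI\preceq Z^q$. Put $T_j=X^{j/2}Z^{-j/2}$. The matrix $T_j^TT_j$ is similar to $T_{j-1}^TT_{j+1}$, so its spectral radius $\norm{T_j}^2$ is at most $\norm{T_{j-1}}\,\norm{T_{j+1}}$. Thus $\ln\norm{T_j}$ is a convex sequence. It is zero at $j=0$ and nonpositive at $j=q$. Hence $\norm{T_1}\le1$, which means $X\preceq Y+\tau I$. Now exchange $X$ and $Y$.
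\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Combine Lemmas~\ref{lem:power} and~\ref{lem:root}. For $p\ge1$ they give
\[
\norm{L_p-\cL_p}\le(2pK\mu)^{1/p}=C_p\,\mu^{1/p}.
\]
For $p\le-1$ they give $\norm{L_p^{-1}-\cL_p^{-1}}\le(2qK\mu)^{1/q}=\eps^2C_p\,\mu^{1/q}$. The identity $L_p-\cL_p=L_p(\cL_p^{-1}-L_p^{-1})\cL_p$ then contributes the factor $\beta^2$.
\end{proof}

If the particular constant is not required, Lemma~\ref{lem:root} can be avoided here too, and the rate becomes linear. Let $v\in E_j$ be a unit vector with $\cL_pv=\lambda v$, and let $K'$ be the minimum of $x^{p-1}$ on $[\eps,\beta]$. On this interval $qK'|x-\lambda|\le|x^p-\lambda^p|$. Expanding $v$ in eigenvectors of $L_p$ gives
\[
qK'\,\norm{(L_p-\cL_p)v}\le\norm{(L_p^p-\cL_p^p)v}\le2qK\mu .
\]
As there are only three spaces $E_j$, we get $\norm{L_p-\cL_p}\le2\sqrt3\,(\beta/\eps)^{|p-1|}\mu$.

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}
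Take $k=2$, $\xi=\frac12$, $(\pin^+,\pout^+)=(\frac12,0)$ and $(\pin^-,\pout^-)=(0,1)$. Then $\gamma=1$ for every $\eps$, and $N^-=\cN^-$ is deterministic. Let $\Omega$ be the event that each cluster is connected in $G^+$ and that the degrees of $G^+$ on $\cC_1$ are not all equal. Connectivity holds with probability tending to one, and two given nodes have equal degrees with probability $O(n^{-1/2})$. So we may fix $n$ such that \eqref{eq:deg} holds and $\mathbb P(\Omega)>\frac12$.

Fix a graph in $\Omega$, and let $P=\cV\cV^T$ be the projection onto $E_1\oplus E_2$. It commutes with $\cN^+$ and $N^-$, but not with $N^+$. Otherwise $\one_{\cC_1}$ would be an eigenvector of the block diagonal matrix $N^+$. By the Perron--Frobenius theorem it would then be proportional to $(D^+)^{1/2}\one_{\cC_1}$, which $\Omega$ excludes.

Now let $\eps\to\infty$. Expanding to first order in $1/c$,
\[
L_p-cI=c\,M_p(I-N^+/c,\ I+N^-/c)-cI\ \longrightarrow\ \tfrac12(N^--N^+).
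\]
The same expansion applies to $\cL_p$, so $L_p-\cL_p\to\frac12(\cN^+-N^+)\ne0$. Moreover, $VV^T$ commutes with $L_p-cI$, while $P$ does not commute with the limit. So $VV^T$ cannot tend to $P$ along any sequence of shifts tending to infinity.

Thus the left sides of \eqref{eq:five} and \eqref{eq:six} stay bounded away from zero, uniformly over the finitely many graphs in $\Omega$. The right sides tend to zero, because $C_p\to0$.\qed

\end{document}
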